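# How Many Coarse Reports Replace One Expressive Report? Sharp Effort Bounds on Random Catalogs

Claude

*Autonomous unpublished manuscript*

## Abstract

Alimohammadi, Galgana, and Golrezaei show that, on a random catalog of $N$ items with $d$ binary features, a single like/neutral/dislike report can lose $\Omega(\sqrt{d\log N})$ utility relative to a truthful expressive report. We determine how many adaptive reports, with hard filters, this separation survives. For uniformly random catalogs with $\log d\ll\log N\ll d$, a limiting preference profile, and a linear platform score, we find the exact exponent of the number of reports needed to reach each level of quality. On their constant-revenue instance, the separation ends at $N^{\gamma+o(1)}$ reports, where $\gamma=0.0493\ldots$ is an explicit algebraic number. For other preferences it survives $N^{1-\delta}$ reports, for any fixed $\delta>0$, even under their revenue-driven logit score with boundedly many distinct feature prices. Finally, under linear scores, a sufficiently misaligned revenue bias gives the ternary and expressive interfaces the same exponent for near-optimal search.

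## 1 Introduction

A user who can only mark features as liked, neutral, or disliked cannot state her tradeoffs in one message. She can, however, ask again. The value of an expressive interface should therefore be measured by the number of coarse interactions it saves.

Alimohammadi, Galgana, and Golrezaei [1] prove two kinds of lower bounds for such *ternary* reports. Their Theorem 1 concerns a natural random catalog, but allows only one report. Their Theorem 5 allows many reports, but uses specially built catalogs and requires the reports to be sparse or non-adaptive.

We ask: *on a random catalog, how much effort does an unrestricted, adaptive user need to make up for a coarse interface?*

First, for linear platform scores and the catalog sizes in (1) below, we prove a lower bound at every level of quality and match its exponent with independent randomized rounding. Second, we evaluate the bound on the instance of [1]. Their separation extends from one report to $N^{0.049}$ adaptive reports and fails at $N^{0.05}$. Third, we construct preferences for which ternary reporting is barely better than sampling the catalog blindly. This holds under the logit score of [1] with boundedly many distinct feature prices. Fourth, under linear scores, we show that a large misaligned revenue bias removes the expressive interface's advantage in the exponent.

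## 2 Model

**User and catalog.** We use the model of [1] with unit reporting ranges. The user has preferences $s\in[-1,1]^d$. An item $x\in\{0,1\}^d$ gives her utility $\log(e^{m_0}+e^{\langle s,x\rangle})$, where $m_0$ is fixed. The hidden catalog consists of $N$ independent uniform items. Unless stated otherwise, $d\to\infty$ and

$$\log d=o(L),\qquad L=o(d),\qquad\text{where } L:=\log N. \tag{1}$$

Write $|\cdot|$ for the Euclidean or $L^2$ norm. Embed $\mathbb R^d$ isometrically in $L^2(0,1]$ by $v(\omega)=\sqrt d\,v_{\lceil d\omega\rceil}$. We assume that $s/|s|$ converges in $L^2$ to a *profile* $\sigma$. The instance of [1] is $s_i=i/d$, with $\sigma(\omega)=\sqrt3\,\omega$.

The *quality* $Q(x)$ of an item is defined by

$$\langle s,x\rangle=\tfrac12\textstyle\sum_i s_i+|s|\sqrt{L/2}\;Q(x). \tag{2}$$

A typical item has quality $o(1)$, and the best catalog item has quality $1+o(1)$.

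**Reports and platform response.** A report consists of hard filters, which fix any set of features, and a soft vector $\hat s\in A^d$. The ternary interface has $A=\{-1,0,1\}$, and the expressive interface has $A=[-1,1]$. The platform returns a feasible item of highest score and breaks ties uniformly. It drops the filters if no item satisfies them. A plan may be randomized and adaptive, and it knows everything except the catalog. Its loss is the utility gap between the best item and the best item it sees.

Except in Theorem 3, the score is linear:

$$\langle b+\hat s,x\rangle,\qquad b_i=b(i/d), \tag{3}$$

where $b$ is a fixed step function. The case $b=0$ is the constant-revenue model of [1, Theorem 1]. A nonzero $b$ gives their experimental rule [1, Eq. (14)] when log price is affine in the features.

**Rounding rules.** A *rounding rule* assigns to each $\omega$, measurably, a random value $\hat s(\omega)\in A$. Put $t=b+\hat s$. If $t$ is not almost surely zero, the rule has *mean direction*

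$$\mu=\mathbb E t\,\Big/\Big(\textstyle\int_0^1\mathbb E\,t(\omega)^2\,d\omega\Big)^{1/2}.$$

Then $|\mu|\le1$, and $1-|\mu|^2$ is the share of noise in the report. Let $K$ be the set of all $a\mu$ with $a\in[0,1]$ and $\mu$ a mean direction.

## 3 The effort cost of a coarse interface

### 3.1 The exact tradeoff between effort and quality

For $|\mu|,|y|\le1$, define

$$c(\mu,y):=\sup_{\lambda\in\mathbb R}\big\{|y-\lambda\mu|^2-(1-\lambda)^2\big\}=\frac{(1-\langle\mu,y\rangle)^2}{1-|\mu|^2}-(1-|y|^2), \tag{4}$$

where the second form applies when $|\mu|<1$. Set

$$c_K(y):=\inf_{\mu\in K}c(\mu,y),\qquad \Gamma(\theta):=\inf\{c_K(y):|y|\le1,\ \langle\sigma,y\rangle\ge\theta\},\qquad \gamma:=\Gamma(1)=c_K(\sigma).$$

> **Algorithm 1: Randomized reporting**
>
> **Input:** a rounding rule, a filter rate $\beta\ge0$, and a budget $T$.
>
> 1. In each of $T$ independent rounds, draw every $\hat s_i$ independently from the rule at $i/d$.
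> 2. Submit $\hat s$ with filters fixing the first $\lceil\beta\log_2N\rceil$ features to a fresh uniform pattern.
> 3. After the last round, return the best item seen.

**Theorem 1.** *Assume (1) and (3). Let $A$ be finite with at least two elements, or let $A=[-1,1]$ with $|b(\omega)|>1$ on some interval. Fix $\theta\in(0,1)$ and $\tau\in[0,1)$.*

*(i) If $\tau<\Gamma(\theta)$, every adaptive plan with at most $N^\tau$ reports sees an item of quality at least $\theta$ with probability $o(1)$.*

*(ii) If $\tau>\Gamma(\theta)$, Algorithm 1 with $T=\lfloor N^\tau\rfloor$ and a suitable rule and filter rate sees such an item with probability $1-o(1)$. If $b=0$ and $A=-A$, no filters are needed.*

The vector $y$ describes an item's feature averages over large blocks of coordinates. About $N^{1-|y|^2}$ catalog items have averages near $y$. The fraction in (4) is the exponent of the number of rounds needed for rounding noise to lift a given one of them to the top. The theorem says that no use of filters or past recommendations improves on this accounting.

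Since $\Gamma$ is continuous, $\gamma$ is the exponent for reaching quality $1-o(1)$.

### 3.2 Where the single-shot separation ends

**Theorem 2.** *Assume (1), constant revenue, and the ternary interface. Then*

$$\gamma=\inf\left\{\frac{(1-\langle\mu,\sigma\rangle)^2}{1-|\mu|^2}\;:\;\|\mu\|_1\|\mu\|_\infty\le1,\ |\mu|<1\right\}. \tag{5}$$

*For $s_i=i/d$, let $\xi_*=1.3843\ldots$ be the largest root of $2\xi^3-6\xi+3$. Then*

$$\gamma=4\left(\frac{\xi_*(3-2\xi_*)}6\right)^{3/2}=0.0493\ldots$$

*On this instance, every adaptive plan with $N^\tau$ reports has expected loss $\Omega(\sqrt{d\log N})$ if $\tau<\gamma$. If $\tau>\gamma$, a non-adaptive plan with $N^\tau$ reports and no filters has expected loss $o(\sqrt{d\log N})$.*

The optimal rule marks feature $i$ as liked with a probability that rises linearly from $0$ at $s_i\approx0.130$ to $1$ at $s_i\approx0.592$. Otherwise it leaves the feature neutral.

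### 3.3 Ternary reports can be almost useless

**Theorem 3.** *For every integer $k\ge1$ and $\delta\in(0,1/2)$, there are preferences $s\in[0,1]^d$ and a constant $\varepsilon>0$ with the following property. Assume either (1) or $N=\lceil e^{\varepsilon d}\rceil$. Let the platform use the score*

$$\log(p_0+\langle p,x\rangle)+\ell(\langle\hat s,x\rangle),\qquad \ell(m)=m-\log(e^{m_0}+e^m),$$

*where $p_0>0$ and $p\ge0$ has at most $k$ distinct entries. For fixed $\tau\in[0,1)$, every adaptive ternary plan with $N^\tau$ reports sees only items of quality below $\sqrt\tau+\delta$, with probability $1-o(1)$. If $\sqrt\tau<1-2\delta$, its expected loss is $\Omega(\sqrt{d\log N})$.*

Under (1), this bound is tight up to $\delta$: random filters alone reach quality $\sqrt\tau-o(1)$, whatever the score.

For $N=\lceil e^{\varepsilon d}\rceil$, the theorem says that $o(d)$ expected loss requires $\exp(\Omega(d))$ reports. This is the conclusion of [1, Theorem 5] for unrestricted ternary reports, now for adaptive plans and a uniformly random catalog. It holds even when $p=0$, where one truthful expressive report is optimal.

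### 3.4 Revenue bias can erase the advantage of expressiveness

Under (3) with $\|b\|_\infty<1$, the single expressive report $\alpha s-b$ is optimal for small $\alpha>0$. Larger biases change the comparison.

**Theorem 4.** *Assume (1) and (3), with $|b(\omega)|>1$ on some interval. Define $\varphi\in[0,\pi/2]$ by*

$$\cos\varphi=\sup\{\langle\sigma,v\rangle_+/|v|:\|v-b\|_\infty\le1\}.$$

*The expressive interface has $\gamma=\sin^2\varphi$. If $|b-\langle b,\sigma\rangle\sigma|\ge3/2$, the ternary interface has the same exponent $\gamma$, and it is positive.*

## 4 What should a user vary between reports?

**The report should be noisy.** For $s_i=i/d$, the best single ternary report has limiting correlation $\sqrt8/3$ with $s$. Repeating it under random filters gives exponent $1/9$. Unbiased randomized rounding gives $5-2\sqrt6\approx0.101$ in (5). The optimal rule halves this exponent by randomizing only the features near the boundary between liked and neutral.

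**Rounding error can be free.** Under a large bias, even an expressive user cannot align the platform with her preferences. She must vary her reports to see many items. In the setting of Theorem 4, the noise from ternary rounding is no larger than the variation she needs anyway.

**Scope.** The exponents ignore factors of $N^{o(1)}$, which include polynomials in $d$. We do not treat catalogs of size polynomial in $d$. For the logit score with dispersed revenue, we prove Theorem 3 but not an exact exponent for every profile.

## Appendix contents

- Appendix A: Related work.
- Appendix B: Notation and standard estimates.
- Appendix C: Formal statements and proofs.

## A Related work

**Expressiveness and search effort.** The closest work is [1], which supplies the model, the random-catalog instance, and its single-report analysis. Dong, Jhunjhunwala, and Kanoria [6] use large deviations to trade message precision against the length of a recommendation list. Their assistant is cooperative and samples from a continuum of products, whereas our user queries a fixed ranking rule on a finite hidden catalog. Database research studies reranking through a restricted search interface [5] and reformulating queries to a biased source [4].

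**Techniques.** Randomly perturbing a query is an idea from nearest-neighbor search [8], and stochastic rounding is standard in quantization [2]. When $\mu=r\sigma$, the ratio in (5) equals $(1-r)/(1+r)$, the spherical hashing exponent for random data [3]. Here the algorithm cannot index the data, and the interface determines which perturbations are available.

Our proofs also use three standard devices: deleting a hidden item to decouple it from adaptive queries, the method of types, and a multiscale vector that correlates poorly with every indicator.

## B Notation and standard estimates

Let $\nu$ be the uniform measure on the cube and write $\zeta=(2x-\mathbf 1)/\sqrt{2L}$, so that $Q(x)=\langle s/|s|,\zeta\rangle$. Catalog items are distinct with probability $1-O(N^22^{-d})=1-o(1)$.

**Upper tails.** Hoeffding's lemma gives, for $u\ge0$,

$$\mathbb E\,N^{2\langle v,\zeta\rangle}\le N^{|v|^2},\qquad \Pr(\langle v,\zeta\rangle\ge u)\le N^{-u^2/|v|^2}. \tag{6}$$

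The same bounds hold for the centered sum under any product measure on the cube.

**Lower tails.** We use Kolmogorov's inequality [7, Lemma 8.1]. For each $\delta>0$ there are $C_1,C_2>0$ with the following property. If the $X_i$ are independent and centered, $|X_i|\le M$, their total variance is $V$, and $C_1\sqrt V\le z\le C_2V/M$, then

$$\Pr\big(\textstyle\sum_iX_i\ge z\big)\ge\exp\big(-(1+\delta)z^2/(2V)\big).$$

Hence, under (1), if $M=O(d^{-1/2})$ and $V$ is bounded away from zero, then uniformly for bounded $u$,

$$\Pr\big(\textstyle\sum_iX_i\ge u\sqrt{2L}\big)\ge N^{-u_+^2/V-o(1)}. \tag{7}$$

**Blocks.** A *block space* $W\subset L^2$ is spanned by the indicators of a fixed finite partition into intervals, on each of which $b$ is constant. An interval $I$ corresponds to the coordinate block $\{i:i/d\in I\}$. We identify $W$ isometrically with the block-constant vectors in $\mathbb R^d$ by matching normalized indicators. On the unit ball of $W$, this agrees with the embedding of Section 2 up to $o(1)$, and all coordinates are $O(d^{-1/2})$.

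Let $P$ be the orthogonal projection onto $W$, and put $Y=P\zeta$. In the basis of normalized indicators, the coordinates of $Y$ are independent. Applying (6) and (7) to each gives, for fixed $y\in W$ and $\eta>0$,

$$\nu(|Y-y|\le\eta)\ge N^{-|y|^2-o(1)}. \tag{8}$$

If $|\sigma-P\sigma|<\eta$, then (6) gives, for large $d$,

$$\nu\big(|Q-\langle\sigma,Y\rangle|>2\eta\big)\le2N^{-4}. \tag{9}$$

Finally, suppose $\|v\|_\infty=O(d^{-1/2})$. Any $O(L)$ coordinates contribute only $O(\sqrt{L/d})=o(1)$ to $\langle v,\zeta\rangle$ and $o(1)$ to $|v|^2$. For such $v$, estimates (6) and (7) therefore survive conditioning on $O(L)$ filters, up to factors $N^{o(1)}$.

## C Formal statements and proofs

We begin with the regularity of the variational problem.

**Lemma 5.** *For a block projection $P$, we have $PK\subseteq K$ and $c(P\mu,Py)\le c(\mu,y)$. On the unit ball, $0\le c_K(y)\le|y|^2$ and $c_K$ is $4$-Lipschitz. The function $\Gamma$ is nondecreasing and continuous on $[0,1]$.*

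**Proof overview.** The first form in (4) behaves well under projection and shrinking.

*Proof.* Averaging a rule's distribution over each interval replaces its mean direction $\mu$ by $P\mu$. The inequality for $c$ follows from (4). Taking $\lambda=1$ gives

$$c(\mu,y)\ge|y-\mu|^2, \tag{10}$$

while $c(0,y)=|y|^2$.

For the Lipschitz bound, we may assume $\eta:=|y-y'|\in(0,1)$. Put $a=1-\eta$ and $v=y'-ay$, so that $|v|\le2\eta$. By Cauchy–Schwarz,

$$|y'-\lambda a\mu|^2=|a(y-\lambda\mu)+v|^2\le|y-\lambda\mu|^2+\frac{|v|^2}{1-a^2}\le|y-\lambda\mu|^2+4\eta.$$

Thus $c(a\mu,y')\le c(\mu,y)+4\eta$.

Monotonicity of $\Gamma$ is clear. For $\theta<\theta'$, any $y$ feasible for $\theta$ is within $\theta'-\theta+\sqrt{\theta'^2-\theta^2}$ of a point feasible for $\theta'$: raise its $\sigma$-component to $\theta'$ if necessary and shorten the orthogonal part. Continuity follows. ∎

### C.1 Proof of Theorem 1(i)

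**Proof overview.** With high probability, every possible report returns an item from a small top set. This reduces an adaptive plan to a bound for one report. We then estimate the chance that an item in the top set has given block averages.

Implement tie-breaking by giving item $x^n$ an independent uniform mark $U_{n,j}\in[0,1]$ in round $j$. The platform maximizes the pair (score, mark) lexicographically.

For a report $r$, let $F_r$ be the set of points of the cube that satisfy its filters. Let $H_r\subseteq F_r\times[0,1]$ be the upper set in the lexicographic order with measure $\min\{\nu(F_r),d^3/N\}$. Below, $(x,U)$ is a uniform marked item.

**Lemma 6.** *Suppose the score is linear or $A$ is finite. For any fixed $G\subseteq\{0,1\}^d$, an adaptive plan with $T\le N$ reports sees an item of $G$ with probability at most*

$$2NT\,\sup_r\Pr\big((x,U)\in H_r,\ x\in G\big)+o(1).$$

*Proof.* Fix the plan's randomness. Let infeasible reports be answered by "empty". The original plan can then be simulated in $2T$ rounds, by resubmitting such reports without filters.

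The set $H_r$ is determined by $F_r$ and the weak order that the score induces on the cube. There are $3^d$ choices of $F_r$. For finite $A$, there are at most $|A|^d$ orders. For a linear score $\langle t,x\rangle$, the order is determined by the signs of $\langle t,v\rangle$ over $v\in\{-1,0,1\}^d$, and $3^d$ hyperplanes in $\mathbb R^d$ produce $2^{O(d^2)}$ sign patterns. Either way, there are $2^{O(d^2)}$ sets $H_r$.

In a given round, a set of measure $d^3/N$ misses all marked items with probability at most $e^{-d^3}$. By a union bound, with probability $1-o(1)$, every item returned by any report $r$ in any round lies, with its mark, in $H_r$.

Let $r_j^{(n)}$ be the report in round $j$ when the plan is run with item $n$ deleted and all other marks unchanged. This report is independent of $(x^n,U_{n,j})$. If item $n$ is first returned in round $j$ of the true run, the two runs agree before that round, so the report used is $r_j^{(n)}$. Summing $\Pr\big((x^n,U_{n,j})\in H_{r_j^{(n)}},\,x^n\in G\big)$ over $n$ and $j$ proves the lemma. ∎

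**Lemma 7.** *Under the assumptions of Theorem 1, fix a block space $W$, a point $y\in W$ with $|y|\le1$, and $\eta\in(0,1/4)$. Uniformly over reports $r$,*

$$\Pr\big((x,U)\in H_r,\ |Y-y|\le\eta\big)\le N^{-1-c_K(y)+14\sqrt\eta+o(1)}.$$

*Proof.* Write $\nu(F_r)=N^{-\beta}$ and $t=b+\hat s$. If $\beta\ge2$, the bound follows from $c_K\le1$. So assume $\beta<2$, in which case there are $O(L)$ filters. Choose a constant $\kappa>0$ such that the restriction of $y$ to any $2\kappa d$ coordinates has norm at most $\eta$.

**Small feasible set or sparse score.** Suppose that $\beta\ge1-\eta$ or that $t$ has at most $\kappa d$ nonzero entries. Then $H_r$ lies in an event of probability at most $N^{-1+\eta}$ that depends only on $U$ and at most $2\kappa d$ coordinates. This event is $F_r$ in the first case and $H_r$ in the second. Let $y^\circ$ be $y$ with those coordinates set to zero.

If $|Y-y|\le\eta$, then $\langle y,\zeta\rangle\ge|y|^2-\eta$. Hence

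$$\langle y-y^\circ,\zeta\rangle\ge2\eta\qquad\text{or}\qquad\langle y^\circ,\zeta\rangle\ge|y|^2-3\eta.$$

By (6), these events have probabilities at most $N^{-4}$ and $N^{-|y|^2+6\eta}$. The second is independent of the event containing $H_r$. The total is at most $N^{-4}+N^{-1-|y|^2+7\eta}$, which suffices because $c_K(y)\le|y|^2$.

**Dense score.** Otherwise $\beta<1-\eta$ and $|t|^2=\Omega(d)$. For finite $A$, the latter holds because the nonzero entries of $t$ are bounded away from zero. For $A=[-1,1]$, it follows from the assumption on $b$.

Put $e=t/|t|$, so that $\|e\|_\infty=O(d^{-1/2})$, and put $a=\sqrt{1-\beta}\ge\sqrt\eta$. The empirical distributions of $\hat s$ on the blocks form a rounding rule. Its mean direction $\mu\in W$ satisfies $|Pe-\mu|=o(1)$, uniformly in $r$.

By (7),

$$\nu\big(F_r\cap\{\langle e,\zeta\rangle\ge a-\eta\}\big)\ge N^{-\beta-(a-\eta)^2-o(1)}\ge N^{-1+\eta^2-o(1)}>d^3/N.$$

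Therefore $\langle e,\zeta\rangle\ge a-\eta$ on $H_r$.

For $\lambda\in[0,2/\sqrt\eta]$, let $v=\lambda ae+(y-\lambda a\mu)$. Then

$$|v|^2=|y|^2+\lambda^2a^2(1-|\mu|^2)+o(1).$$

Since $y-\lambda a\mu\in W$, on the event in the lemma we have

$$\langle v,\zeta\rangle\ge\lambda a^2+|y|^2-\lambda a\langle\mu,y\rangle-(1+2\lambda)\eta.$$

Apply the moment bound in (6) conditionally on $F_r$, and multiply by $\nu(F_r)=N^{a^2-1}$. The probability is at most $N^{-Z+o(1)}$, where

$$Z=1+|y-\lambda a\mu|^2-a^2(1-\lambda)^2-(2+4\lambda)\eta.$$

Let $\varrho=1-\sqrt\eta$. Choose $\lambda$ to attain the supremum defining $c(\varrho a\mu,\varrho y)$:

$$\lambda=\frac{1-\varrho^2a\langle\mu,y\rangle}{1-\varrho^2a^2|\mu|^2}\in[0,2/\sqrt\eta].$$

As $a,\varrho\le1$, Lemma 5 gives

$$Z\ge1+c(\varrho a\mu,\varrho y)-10\sqrt\eta\ge1+c_K(y)-14\sqrt\eta.\qquad∎$$

*Proof of Theorem 1(i).* By continuity, choose a small $\eta>0$ with $\tau+14\sqrt\eta<\Gamma(\theta-3\eta)$. Choose $W$ with $|\sigma-P\sigma|<\eta$, and a finite $(\eta/2)$-net of its unit ball.

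Apply (6) to a sufficiently fine finite net of directions in $W$. With probability $1-o(1)$, every catalog item has $|Y|\le1+\eta/2$. By (9), every item also has $|Q-\langle\sigma,Y\rangle|\le2\eta$.

On these events, an item of quality at least $\theta$ has $Y$ within $\eta$ of a net point $y$ with $\langle\sigma,y\rangle\ge\theta-3\eta$. Each such point has $c_K(y)\ge\Gamma(\theta-3\eta)$. By Lemmas 6 and 7, the plan succeeds with probability at most

$$N^{\tau-\Gamma(\theta-3\eta)+14\sqrt\eta+o(1)}+o(1)=o(1).\qquad∎$$

### C.2 Proof of Theorem 1(ii)

**Proof overview.** We choose a score threshold that the catalog rarely exceeds. Rounding noise lifts each good item over the threshold with a known probability. When it does, that item is usually the only one above the threshold.

*Proof.* **Choosing the target.** Take $\theta'>\theta$ with $\Gamma(\theta')<\tau$, and a pair $(\mu',y)$ feasible for $\theta'$ with $c(\mu',y)<\tau$. Shrink both vectors by a common factor slightly below one, and project them onto a fine block space. Neither step increases $c$. For some $\eta_0>0$, we obtain $\mu'\in K\cap W$ and $y\in W$ with

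$$|\mu'|,|y|<1,\qquad c(\mu',y)<\tau,\qquad \langle\sigma,y\rangle\ge\theta+3\eta_0,\qquad|\sigma-P\sigma|<\eta_0.$$

Write $\mu'=a_0\mu$, where $a_0\in[0,1]$ and $\mu$ is the mean direction of a block-constant rule. Algorithm 1 will use this rule. Put

$$q=|\mu|^2,\qquad m=\langle\mu,y\rangle,\qquad D^2=d\textstyle\int\mathbb E\,t^2.$$

For a small $\eta\le\eta_0$, call $x$ *good* if $|Y-y|\le\eta$ and $Q(x)\ge\theta$. By (8) and (9), the expected number of good catalog items is $M\ge N^{1-|y|^2-o(1)}$.

For a threshold $u$, let $\mathcal E(r,x)$ be the event that

$$x\in F_r,\qquad |t|\le(1+\eta)D,\qquad \langle t,\zeta\rangle\ge uD.$$

We will choose $\beta$, $u$, $\eta$, and $\delta>0$ so that:

- **(a)** for each report $r$ of the algorithm, $\Pr_x(\mathcal E)\le N^{-1-\delta}$;
- **(b)** for each good $x$, $\Pr_r(\mathcal E)\ge N^{-(1-|y|^2)-\tau+\delta}$.

**Choosing the filters.** For $a\in(0,1]$, try $\beta=1-a^2$ and $u=a+3\eta$. Since $u/(1+\eta)\ge a+\eta$, estimate (6) gives (a).

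Fix a good $x$. Over the random report, $\langle t,2x-\mathbf 1\rangle/D$ is a sum of independent terms of size $O(d^{-1/2})$. Its mean is at least $(m-\eta-o(1))\sqrt{2L}$, and its variance is $1-q+o(1)$. The filters are independent of $t$, and the norm condition fails with probability $e^{-\Omega(d)}$. If $q<1$, estimate (7) therefore gives (b) for small $\eta$ and $\delta$, provided that

$$\Phi(a):=|y|^2-a^2+\frac{(a-m)_+^2}{1-q}<\tau.$$

There are four cases.

1. **$m>0$ and $m\ge q$.** Here $q\le m<1$. Take $a=1$. The ratio $(1-a_0m)^2/(1-a_0^2q)$ is nonincreasing in $a_0\in[0,1]$, so $\Phi(1)=c(\mu,y)\le c(\mu',y)<\tau$.
2. **$0<m<q<1$.** Take $a=m/q$. By (10), $\Phi(a)=|y|^2-m^2/q\le|y-\mu'|^2<\tau$.
3. **$m>0$ and $q=1$.** The rule is deterministic. Take $a=m-5\eta$, so that every good item meets the threshold. Then (b) only requires $|y|^2-a^2<\tau$. This holds for small $\eta$, because $|y|^2-m^2\le|y-\mu'|^2<\tau$.
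4. **$m\le0$.** Here $|y|^2\le|y-\mu'|^2<\tau$. Take $\beta=1+\eta$ and $u=-\infty$ instead. Both (a) and (b) are immediate.

If $b=0$ and $A=-A$, multiply each $\hat s_i$ by an independent sign with mean $a_0$. The new rule has mean direction $\mu'$. For this rule, $q<1$ and $\Phi(1)=c(\mu',y)<\tau$, so $\beta=0$ works.

**Counting successes.** Call a good catalog item $x^n$ *clear* if, over a random report conditioned on $\mathcal E(r,x^n)$, the probability that another catalog item satisfies $\mathcal E$ is at most $1/2$.

Given $x^n$, this conditional probability has expectation at most $N^{-\delta}$ by (a). So the expected number of good items that are not clear is at most $2MN^{-\delta}$. The number of good items is binomial with mean $M\to\infty$. With probability $1-o(1)$, at least $M/4$ items are therefore clear.

If exactly one item satisfies $\mathcal E$, the platform returns it. These events are disjoint for different items. Given a catalog with at least $M/4$ clear items, (b) shows that each round returns a good item with probability at least $N^{-\tau+\delta-o(1)}$. The rounds are independent given the catalog, which completes the proof. ∎

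Case 4 isolates items by filters and does not use the score. With $\mu'=0$, it gives the blind-sampling guarantee stated after Theorem 3. Together with (6), it also shows that the best item has quality $1+o(1)$ with high probability.

### C.3 Proof of Theorem 2

**Proof overview.** We identify $K$ and show that, for a given density and noise level, a linear ramp maximizes correlation with $\sigma$. Two scalar minimizations remain.

*Proof.* A ternary rule satisfies $|\mathbb E t(\omega)|\le\mathbb E\,t(\omega)^2\le1$. Hence $\|\mu\|_1\|\mu\|_\infty\le1$ on $K$. Conversely, given a nonzero $\mu$ with this property, report $\operatorname{sign}\mu(\omega)$ with probability $\|\mu\|_1|\mu(\omega)|$ and report $0$ otherwise. This rule has mean direction $\mu$.

If $|\mu|=1$, then $c(\mu,\sigma)$ is finite only for $\mu=\sigma$, and in that case $c(a\sigma,\sigma)\to0$ as $a\uparrow1$. Unit vectors may thus be omitted, which proves (5).

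**The linear profile.** Let $\sigma(\omega)=\sqrt3\,\omega$. The choice $\mu=0$ gives ratio $1$, and taking absolute values of $\mu$ does not increase the ratio. So assume $\mu\ge0$ and $0<|\mu|<1$.

Write $\mu=g/\sqrt\kappa$ with $\kappa=\|\mu\|_1^2$. Then $0\le g\le1$ and $\int g=\kappa$. Set

$$w=6\textstyle\int g(1-g)>0,\qquad \omega_0=1-\kappa,\qquad e(\omega)=|\mathbf 1_{\omega>\omega_0}-g(\omega)|.$$

Completing the square in $e$ gives, pointwise,

$$|\omega-\omega_0|\,e\ge\frac w2\,e(1-e)-\frac{(w/2-|\omega-\omega_0|)_+^2}{2w}.$$

Integrate, using $e(1-e)=g(1-g)$ and $\int(\mathbf 1_{\omega>\omega_0}-g)=0$:

$$\kappa-\frac{\kappa^2}2-\int\omega g=\int|\omega-\omega_0|\,e\ \ge\ \frac{w^2}{12}-\frac{w^2}{24}=\frac{w^2}{24}. \tag{11}$$

Equality holds when $g$ rises linearly from $0$ to $1$ on $[\omega_0-w/2,\omega_0+w/2]$, provided this interval lies in $[0,1]$.

Put $\xi=\sqrt{3\kappa}$ and $\Psi(\xi)=\xi-\xi^2+\xi^4/6$. By (11),

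$$1-\langle\mu,\sigma\rangle\ge\frac{\Psi(\xi)+w^2/8}{\xi},\qquad\text{while}\qquad 1-|\mu|^2=\frac{w}{2\xi^2}.$$

If $\xi\le0.6$, then $1-\langle\mu,\sigma\rangle\ge1-\xi\ge0.4$, so the ratio in (5) is at least $0.16$.

On $[0.6,\infty)$, the derivative $\Psi'(\xi)=1-2\xi+2\xi^3/3$ is convex and starts negative. Thus $\Psi$ is minimized there at $\xi_*$, with value $\Psi_*=\xi_*(3-2\xi_*)/4=0.0800\ldots$ The ratio is then at least

$$\frac{2(\Psi_*+w^2/8)^2}{w}\ge4\left(\frac{2\Psi_*}3\right)^{3/2},$$

with equality at $w=\sqrt{8\Psi_*/3}\approx0.462$. For this $w$ and $\kappa=\xi_*^2/3\approx0.639$, the ramp occupies approximately $[0.130,0.592]\subset[0,1]$. The bound is therefore attained.

**From quality to loss.** If $\tau<\gamma$, choose $\theta\in(0,1)$ with $\tau<\Gamma(\theta)$. By Theorem 1(i), with high probability the plan sees only qualities below $\theta$, while the best quality is $1+o(1)$. By (2), matches at quality at least $\theta$ tend to infinity, so the slope of utility there tends to one. As $|s|=\Theta(\sqrt d)$, the expected loss is $\Omega(\sqrt{dL})$.

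If $\tau>\gamma$, we may assume $\tau<1$, and Theorem 1(ii) applies without filters for every $\theta<1$. Utility is $1$-Lipschitz in match, and $\mathbb E\max_nQ(x^n)^2=O(1)$ by (6). The expected loss is therefore at most $(1-\theta+o(1))|s|\sqrt{L/2}$. Let $\theta\uparrow1$ slowly with $d$. ∎

### C.4 Proof of Theorem 3

**Proof overview.** The platform's response depends on an item only through its feature counts in at most $9k$ cells. Preferences spread over many scales are nearly orthogonal to all these counts, however the cells are chosen.

*Proof.* Choose $J$ with $12\sqrt{k/J}<\delta/4$. Let $\sigma$ equal $2^j/\sqrt J$ on disjoint intervals of length $4^{-j}$, for $j=1,\dots,J$, and zero elsewhere. Set $s_i=\sigma(i/d)/\|\sigma\|_\infty$ and $\bar s=s/|s|$. For any set $C\subseteq(0,1]$ of measure $a^2>0$,

$$\frac1a\int_C\sigma\le\frac1{\sqrt J}\sum_j\min\{2^ja,\,(2^ja)^{-1}\}\le\frac4{\sqrt J}.$$

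Fix a report $r$. Partition the coordinates by soft value, price, and filter status into at most $9k$ cells. Let $\Pi$ be the projection onto the span of the cell indicators. The last display gives $|\Pi\bar s|\le12\sqrt{k/J}+o(1)\le\delta/4$, uniformly in $r$. By (6),

$$\Pr(\langle\Pi\bar s,\zeta\rangle\ge\delta/2)\le N^{-4}.$$

Membership in $H_r$ depends only on the mark and the number of ones in each cell. Fix these counts. Consider the product measure in which each coordinate has mean equal to the density of ones in its cell. Conditioned on the counts, this measure agrees with $\nu$ conditioned on the counts. Each count is a mode of its binomial distribution, so together they have probability at least $(d+1)^{-9k}$.

Under this product measure, $\langle\bar s-\Pi\bar s,\zeta\rangle$ has mean zero. Hence (6) gives

$$\Pr\big(\langle\bar s-\Pi\bar s,\zeta\rangle\ge\sqrt\tau+\delta/2\ \big|\ \text{counts}\big)\le(d+1)^{9k}N^{-\tau-\delta^2/4}.$$

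Apply Lemma 6 with $G=\{Q\ge\sqrt\tau+\delta\}$. The plan sees an item of $G$ with probability at most

$$2d^3(d+1)^{9k}N^{-\delta^2/4}+2N^{-2}+o(1)=o(1).$$

This argument, including Lemma 6, also applies to $N=\lceil e^{\varepsilon d}\rceil$ with $\varepsilon<(\log2)/2$.

Finally, $\|\bar s\|_\infty=O(d^{-1/2})$. If $\varepsilon$ is small enough, Kolmogorov's inequality gives, in both regimes,

$$\nu(Q\ge1-\delta)\ge N^{-(1+\delta)(1-\delta)^2}\ge N^{-1+\delta}.$$

So with high probability some item has quality at least $1-\delta$. Since $s\ge0$ and $|s|=\Theta(\sqrt d)$, the quality gap converts to expected loss as in Section C.3. ∎

### C.5 Proof of Theorem 4

**Proof overview.** Along any available direction, the best point is the projection of $\sigma$. When the bias is large, this projection is short enough to absorb the noise of ternary rounding.

*Proof.* Let $\mathcal B=\{v:\|v-b\|_\infty\le1\}$. For either interface, every $\mu\in K$ is a nonnegative multiple of an element of $\mathcal B$. By (10), $c(\mu,\sigma)\ge|\sigma-\mu|^2\ge\sin^2\varphi$. If $\varphi=\pi/2$, then $\mu=0$ attains this bound for both interfaces.

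Otherwise, take $v\in\mathcal B$ at angle $\psi<\pi/2$ from $\sigma$, and put $\mu=\cos\psi\cdot v/|v|$. The deterministic rule $\hat s=v-b$ shows that $\mu\in K$ for the expressive interface. Since $\sigma-\mu\perp\mu$,

$$c(\mu,\sigma)=\sup_\lambda\big\{\sin^2\psi-(1-\lambda)^2(1-|\mu|^2)\big\}=\sin^2\psi.$$

Taking the infimum over $v$ gives $\gamma=\sin^2\varphi$.

Now suppose $|b-\langle b,\sigma\rangle\sigma|\ge3/2$. As $|v-b|\le1$, the component of $v$ orthogonal to $\sigma$ has norm $|v|\sin\psi\ge1/2$.

Round $v-b$ without bias to the neighboring values in $\{-1,0,1\}$. The integrated variance $V$ is at most $1/4$, and the mean direction is $v/\sqrt{|v|^2+V}$. Moreover,

$$(|v|^2+V)\cos^2\psi\le|v|^2-|v|^2\sin^2\psi+V\le|v|^2.$$

So $\mu$ is this mean direction multiplied by a factor in $[0,1]$, and $\mu\in K$ for the ternary interface too. The two exponents therefore agree. They are positive because $\sin\psi\ge1/(2|b|+2)$ for every such $v$. ∎
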